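# Logarithmically Many Neighbors Suffice for Graph Laplacians in Every Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods learn from the lowest eigenpairs of the Laplacian of a neighborhood graph. We ask how many neighbors per point are needed for these eigenpairs to match their population counterparts in relative terms. Existing guarantees require a number of neighbors that grows with the dimension or with the inverse of the spectral gap. We introduce the vicinity resistance $\rho$, which measures the effective resistance between the neighborhoods of adjacent points. We prove that $O(\rho\varepsilon^{-2}\log n)$ neighbors give relative error $\varepsilon$ for all low eigenvalues at once, with a corresponding guarantee for eigenvectors. This is optimal up to the logarithm. We then bound $\rho$ independently of the dimension and the bandwidth, both on spheres and for locally Euclidean distributions. For such data, $O(\varepsilon^{-2}\log n)$ neighbors suffice in every dimension.

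## 1 Introduction

Spectral methods join nearby sample points into a graph and compute the lowest eigenvectors of its Laplacian. Spectral clustering (Shi and Malik 2000) and Laplacian eigenmaps (Belkin and Niyogi 2003) are standard examples, and both are routinely run on very sparse graphs. The customary advice is to give each of the $n$ points about $\log n$ neighbors, because this makes the graph connected (von Luxburg 2007). Connectivity, however, says only that the second eigenvalue is nonzero.

We study the expected degree $k$ needed for the low spectrum of the graph to be accurate. At bandwidth $h$, the relevant eigenvalues of the normalized Laplacian scale as $h^2$, and they are smaller still when the data are well clustered. The meaningful requirement is therefore *relative accuracy*: the ratio of a sample eigenvalue $\hat\lambda_j$ to its population value $\lambda_j$ should be close to one.

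Operator-norm concentration yields bounds that hold in high dimension (Liu et al. 2023; Fernandez and Zhu 2026). Its errors are additive and of order at least $k^{-1/2}$, so it cannot resolve smaller eigenvalues. Variational arguments do give relative accuracy on a $d$-dimensional manifold (Burago et al. 2014; García Trillos et al. 2020). For $d\ge3$, the sampling term in their error bounds has order

$$\left(\frac{\log n}{k}\right)^{1/d}. \tag{1}$$

Making (1) smaller than $\varepsilon$ takes $\varepsilon^{-d}\log n$ neighbors. Later work improves the rate, but treats $d$ as a constant (Section 5).

The dependence on $d$ comes from requiring sample points at a scale finer than $h$, and a ball of radius $h/2$ holds only about $2^{-d}k$ points. To our knowledge, it has remained open whether logarithmic degree suffices with a constant free of the dimension. This is so even for determining the spectral gap of uniform points on a sphere up to a constant factor. For connectivity, the dimension-uniform threshold was established only recently (Hu 2026).

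**Our measure and contributions.** We answer the question affirmatively. Let $Pg(x)$ be the population average of a function $g$ over the neighbors of $x$, and let $\mathcal E(g)$ be its population energy. Our analysis rests on

$$\sup_g\frac{(Pg(x)-Pg(z))^2}{\mathcal E(g)}$$

for adjacent points $x,z$. With $g(x)-g(z)$ in the numerator, this would be the effective resistance between two points, which is infinite for a continuous distribution. Between their vicinities the resistance can be finite, and bounding it requires no sample points below scale $h$. We call its normalized maximum the *vicinity resistance* $\rho$.

- We bound the sampling error of the Laplacian in terms of $\rho$ and $k$, for any distribution and any bounded similarity.

  **Theorem 1 (Informal).** *With high probability, all low eigenvalues have relative error $O(\sqrt{\rho\log n/k})$.*

- We prove that $\rho\le16$ on spheres of every dimension $d\ge2$, for all caps up to a hemisphere. For locally Euclidean distributions, we bound $\rho$ by the local variation of the density alone. No smoothness of the density is needed.
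- We show that the dependence on $\rho/k$ is optimal in general, and that it improves quadratically for eigenvalues whose eigenfunctions are spread out.

Proofs not given in the main text appear in Appendix A.

## 2 Preliminaries

**Notations.** The letters $C,c$ denote positive absolute constants whose values may change between occurrences. They never depend on the dimension. We write $a\wedge b=\min\{a,b\}$, $|\cdot|$ for the Euclidean norm, and $\|A\|$ for the operator norm of $A$. The ball of radius $r$ about the origin of $\mathbb R^d$ is $B_r$. Throughout, $n\ge2$, $N=n(n-1)$, $\delta\in(0,1/2]$, and $L=\log(n/\delta)$.

### 2.1 Neighborhood Graphs

Let $\mu$ be a probability measure on a standard Borel space $\mathcal X$. Let $K:\mathcal X^2\to[0,1]$ be symmetric and measurable. Points $x,z$ are *adjacent* if $K(x,z)>0$. Define

$$p(x)=\int K(x,y)\,d\mu(y),\qquad p_0=\inf_xp(x),\qquad k=np_0,$$

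and assume $p_0>0$. Up to the factor $(n-1)/n$, $k$ is the smallest expected degree.

Draw $X_1,\dots,X_n$ independently from $\mu$. The graph has weights $W_{ij}=K(X_i,X_j)$ for $i\ne j$ and degrees $\deg_i=\sum_{j\ne i}W_{ij}$. For $u,v\in\mathbb R^n$, set

$$\langle u,v\rangle_n=\frac1N\sum_i\deg_i\,u_iv_i,\qquad \mathcal E_n(u,v)=\frac1{2N}\sum_{i\ne j}W_{ij}(u_i-u_j)(v_i-v_j).$$

We write $\|u\|_n^2=\langle u,u\rangle_n$ and $\mathcal E_n(u)=\mathcal E_n(u,u)$, and similarly for other forms. In these expressions, a function on $\mathcal X$ stands for its restriction to the sample.

When all degrees are positive, let $\hat\lambda_1\le\dots\le\hat\lambda_n$ be the eigenvalues of $\mathcal E_n$ relative to $\langle\cdot,\cdot\rangle_n$. These are the eigenvalues of the normalized graph Laplacian.

### 2.2 Population Spectrum

On $L^2(p\mu)$, with inner product $\langle f,g\rangle=\int fg\,p\,d\mu$, define

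$$Pg(x)=\frac1{p(x)}\int K(x,y)g(y)\,d\mu(y),$$

$$\mathcal E(g)=\langle g,(I-P)g\rangle=\frac12\iint K(x,y)(g(x)-g(y))^2\,d\mu(x)\,d\mu(y).$$

We have $Pg(x)=\langle\kappa(x,\cdot),g\rangle$, where $\kappa(x,y)=K(x,y)/(p(x)p(y))$. Since $K^2\le K$,

$$p(x)\|\kappa(x,\cdot)\|^2\le1/p_0. \tag{2}$$

Thus $P$ is self-adjoint and Hilbert–Schmidt. Let $(\nu_l,\varphi_l)$ be its orthonormal eigenpairs with $\nu_l\ne0$. We use the versions satisfying $P\varphi_l=\nu_l\varphi_l$ at every point. Bessel's inequality and integration give

$$p(x)\sum_l\nu_l^2\varphi_l(x)^2\le\frac1{p_0},\qquad\sum_l\nu_l^2\le\frac1{p_0}. \tag{3}$$

The *population eigenvalues* $0=\lambda_1\le\lambda_2\le\cdots$ are the eigenvalues of $I-P$ below $1$, counted with multiplicity. If there are finitely many, we pad the list with ones.

### 2.3 Locally Euclidean Distributions

Our main theorem needs no geometry. We use the following condition to apply it to manifold data.

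**Definition 1 ($\mathrm{LE}(d,h,\beta)$).** A distribution $\mu$ on a compact metric space is $\mathrm{LE}(d,h,\beta)$ if every $z\in\mathcal X$ has a chart $F:B_{5h}\to\mathcal X$ with $F(0)=z$ such that:

1. the image of $F$ contains every point within distance $2h$ of $z$;
2. $F$ expands and contracts distances by a factor of at most $1+1/d$;
3. the pullback of $\mu$ has a Lebesgue density with values in $[a,\beta a]$, for some $a=a(z)>0$.

A continuous positive density on a closed $C^1$ submanifold satisfies this with $\beta=2$ for all small $h$. On a $C^2$ submanifold of reach $\tau$, the first two conditions hold for $h\le c\tau/\sqrt d$, since the manifold is locally a graph of slope $O(h/\tau)$. Because $a$ depends on $z$, the density may vary greatly between clusters and the valleys that separate them.

## 3 Main Result

We first define the vicinity resistance and state the general bound. We then evaluate it for geometric graphs and compare it with earlier bounds.

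**Vicinity resistance.**

**Definition 2.** The vicinity resistance of $(\mu,K)$ is the smallest $\rho\ge1$ such that, for all adjacent $x,z$ and all $g\in L^2(p\mu)$,

$$p_0\max\{p(x),p(z)\}\,(Pg(x)-Pg(z))^2\le\rho\,\mathcal E(g). \tag{4}$$

If there is no such number, $\rho=\infty$.

**Our characterization.**

**Theorem 2.** *Let $\varepsilon\in(0,1/2]$, and suppose that $k\ge C\rho\varepsilon^{-2}\log(n/\delta)$. With probability at least $1-\delta$, all degrees are positive and the following statements hold.*

*(a) For every $j\le n$,*

$$(1-\varepsilon)\left(\lambda_j\wedge\tfrac12\right)\le\hat\lambda_j\wedge\tfrac12\le(1+\varepsilon)\left(\lambda_j\wedge\tfrac12\right).$$

*(b) Let $u$ be any sample eigenvector with $\|u\|_n=1$ and eigenvalue $\hat\lambda\le1/2$, and let $\gamma\in(0,1/4]$. Some linear combination $\varphi$ of eigenfunctions of $I-P$ with eigenvalues in $[(1-\gamma)\hat\lambda,(1+\gamma)\hat\lambda]$ satisfies*

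$$\|u-\varphi\|_n\le\varepsilon/\gamma,\qquad\mathcal E_n(u-\varphi)\le(\varepsilon/\gamma)^2\hat\lambda.$$

Three consequences deserve mention.

1. The required degree does not depend on how small $\lambda_j$ is.
2. One event covers the whole spectrum below $1/2$, and no constant grows with $j$.
3. Eigenvectors are controlled by relative spectral gaps. Two eigenvalues that differ by a constant factor are resolved even when both are tiny.

**Dimension-free bounds on the resistance.**

**Proposition 1.** *Let $\mu$ be uniform on $S^d$, $d\ge2$. Let $K$ be the indicator of geodesic distance at most $h$, where $0<h\le\pi/2$. Then $\rho\le16$.*

**Proposition 2.** *Let $\mu$ be $\mathrm{LE}(d,h,\beta)$, and let $K$ be the indicator of distance at most $h$. Then $\rho\le C\beta^2$.*

Together with Theorem 2, these settle the question raised in the introduction.

**Corollary 1.** *The conclusions of Theorem 2 hold on the sphere if $k\ge C\varepsilon^{-2}\log(n/\delta)$. They hold under $\mathrm{LE}(d,h,\beta)$ if $k\ge C\beta^2\varepsilon^{-2}\log(n/\delta)$.*

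**A sharper bound for individual eigenvalues.** Fix $j\le n$ with $0<\lambda_j\le1/4$. Let $V_j$ be the span of the eigenfunctions of $I-P$ with eigenvalues at most $2\lambda_j$. Let $b_j$ be the smallest number such that, for all $\varphi\in V_j$ and all adjacent $x,z$,

$$\max\{p(x),p(z)\}\,\varphi(x)^2\le b_j\|\varphi\|^2,\qquad\max\{p(x),p(z)\}\,(\varphi(x)-\varphi(z))^2\le b_j\mathcal E(\varphi).$$

**Theorem 3.** *If $k\ge C\rho L$, then with probability at least $1-\delta$,*

$$\left|\frac{\hat\lambda_j}{\lambda_j}-1\right|\le C\left(\frac{\rho L}{k}+\sqrt{\frac{b_jL}{n}}\right).$$

*In the setting of Proposition 1, $b_j\le16\dim V_j$.*

**Tightness.** Degree of order $\log n$ is necessary on the sphere, since sparser graphs are disconnected (Hu 2026). The order $\sqrt{\rho/k}$ in Theorem 2 is also necessary.

**Proposition 3.** *For every $\omega>0$ there are pairs $(\mu_n,K)$ with $k/\rho\ge\omega/16$ and $\lambda_2\to0$ for which $\hat\lambda_2/\lambda_2$ converges in distribution to $\mathrm{Poisson}(\omega)/\omega$.*

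The limit has standard deviation $\omega^{-1/2}\ge\frac14\sqrt{\rho/k}$.

**Comparisons with García Trillos et al. (2020) and Fernandez and Zhu (2026).** Corollary 1 replaces the exponent $1/d$ in (1) by $1/2$ and removes $d$ from the constant. On the sphere, Fernandez and Zhu prove $\|W-\mathbb EW\|=O(\sqrt{k\log n}+k\cos h)$ for $k=\Omega(\log n)$. Their bound is informative when $\cos h$ is small, but gives no lower bound on the spectral gap when $h$ is small. Corollary 1 determines the gap up to an absolute factor for every $d\ge2$ and $h\le\pi/2$. It determines it up to $1\pm\varepsilon$ whenever $\lambda_2\le1/4$.

**Example.** Take $S^d$ with $d=\lceil\sqrt{\log n}\rceil$ and $k=\log^2n$. The quantity (1) tends to one. Since $p_0\ge(h/\pi)^d$, testing with the coordinate functions gives

$$\lambda_2\le1-\cos h\le e^{-(2-o(1))\sqrt{\log n}}.$$

This is far below $k^{-1/2}$, so neither earlier bound yields vanishing relative error. Corollary 1 gives relative error $O(1/\sqrt{\log n})$ for all low eigenvalues.

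## 4 Analyses

We split a function on the sample into the restriction of a low-frequency population function and a remainder. The remainder has large energy, so an additive estimate suffices for it. The main task is to bound every error involving the first part in proportion to its energy.

### 4.1 Bounding Eigenfunctions via Vicinity Resistance

Let $\eta\in(0,1/8]$ be an absolute constant, chosen in Appendix A.2. Put

$$H=\operatorname{span}\{\varphi_l:|\nu_l|\ge\eta\},\qquad B=\frac{\rho}{\eta^2p_0}.$$

By (3), $\dim H\le1/(\eta^2p_0)$. Each $\varphi\in H$ equals $Pg$ for some $g\in H$ with $\|g\|\le\|\varphi\|/\eta$ and $\mathcal E(g)\le\mathcal E(\varphi)/\eta^2$. Hence (2) and (4) imply

$$p(x)\varphi(x)^2\le B\|\varphi\|^2,\qquad\max\{p(x),p(z)\}(\varphi(x)-\varphi(z))^2\le B\,\mathcal E(\varphi). \tag{5}$$

The first inequality holds for all $x$, and the second for all adjacent $x,z$.

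### 4.2 Bounding the Sampling Errors

Define an inner product that uses expected degrees, and the corresponding complement of $H$:

$$[u,v]=\frac1n\sum_ip(X_i)u_iv_i,\qquad H^\perp=\{w\in\mathbb R^n:[w,\varphi]=0\text{ for all }\varphi\in H\}.$$

**Theorem 4.** *Let $t=C\sqrt{\rho L/k}$, and suppose that $t\le1/18$. With probability at least $1-\delta/2$, for all $i\le n$, $\varphi\in H$, $v\in\mathbb R^n$, and $w\in H^\perp$,*

$$|\deg_i-(n-1)p(X_i)|\le t(n-1)p(X_i), \tag{6}$$

$$\big|[\varphi,\varphi]-\|\varphi\|^2\big|\le t\|\varphi\|^2, \tag{7}$$

$$|\mathcal E_n(\varphi)-\mathcal E(\varphi)|\le t\,\mathcal E(\varphi), \tag{8}$$

$$\big|\mathcal E_n(\varphi,v)-[(I-P)\varphi,v]\big|\le t\sqrt{\mathcal E(\varphi)\,[v,v]}, \tag{9}$$

$$\mathcal E_n(w)\ge\tfrac34[w,w]. \tag{10}$$

### 4.3 Proof of Theorem 2

Work on the event of Theorem 4. By hypothesis, $t\le c\varepsilon$ for as small an absolute $c$ as we need. All degrees are positive by (6), and restriction to the sample is injective on $H$ by (7). Every $u\in\mathbb R^n$ is therefore uniquely $\varphi+w$, with $\varphi\in H$ and $w\in H^\perp$. Define the reference forms

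$$M_*(u)=\|\varphi\|^2+[w,w],\qquad\mathcal E_*(u)=\mathcal E(\varphi)+\mathcal E_n(w).$$

Since $(I-P)\varphi\in H$, we have $[(I-P)\varphi,w]=0$. Thus (9) and (10) give

$$2|\mathcal E_n(\varphi,w)|\le2t\sqrt{\tfrac43\mathcal E(\varphi)\mathcal E_n(w)}\le2t\,\mathcal E_*(u).$$

Together with (6)–(8), this yields

$$|\mathcal E_n(u)-\mathcal E_*(u)|\le3t\,\mathcal E_*(u),\qquad\big|\|u\|_n^2-M_*(u)\big|\le3t\,M_*(u). \tag{11}$$

By polarization, the corresponding bilinear errors are at most $3t\sqrt{\mathcal E_*(u)\mathcal E_*(v)}$ and $3t\sqrt{M_*(u)M_*(v)}$.

**Eigenvalues.** Let $\lambda_j^*$ be the ordered eigenvalues of $\mathcal E_*$ relative to $M_*$. They consist of the numbers $1-\nu_l$ with $|\nu_l|\ge\eta$, together with numbers that are at least $3/4$ by (10). Every population eigenvalue omitted from this list exceeds $1-\eta$. Hence $\lambda_j^*\wedge\frac12=\lambda_j\wedge\frac12$. By (11) and the min–max principle,

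$$\frac{1-3t}{1+3t}\lambda_j^*\le\hat\lambda_j\le\frac{1+3t}{1-3t}\lambda_j^*.$$

This proves (a).

**Eigenvectors.** Decompose $u=u_-+u_0+u_+$ along the reference eigenspaces with eigenvalues below, inside, and above $[(1-\gamma)\hat\lambda,(1+\gamma)\hat\lambda]$. This interval lies below $3/4$, so $u_0$ is the restriction of a function $\varphi$ of the required kind. If $\hat\lambda=0$, then (11) gives $u=u_0$. Suppose $\hat\lambda>0$.

By (11), $M_*(u)\le2$ and $\mathcal E_*(u)\le2\hat\lambda$. The equation $\mathcal E_n(u,v)=\hat\lambda\langle u,v\rangle_n$ then implies

$$|\mathcal E_*(u,v)-\hat\lambda M_*(u,v)|\le5t\left(\sqrt{\hat\lambda\,\mathcal E_*(v)}+\hat\lambda\sqrt{M_*(v)}\right).$$

For $v=u_+$, the left side is at least $\frac\gamma2\mathcal E_*(u_+)$ and the right side is at most $10t(\hat\lambda\mathcal E_*(u_+))^{1/2}$. Therefore

$$\hat\lambda M_*(u_+)\le\mathcal E_*(u_+)\le(20t/\gamma)^2\hat\lambda.$$

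For $v=u_-$, the left side is at least $\gamma\hat\lambda M_*(u_-)$ and the right side is at most $10t\hat\lambda M_*(u_-)^{1/2}$. Therefore

$$\mathcal E_*(u_-)\le\hat\lambda M_*(u_-)\le(10t/\gamma)^2\hat\lambda.$$

Applying (11) to $u_-+u_+$ proves (b). ∎

## 5 Related Work

For a fixed kernel, the convergence of sample spectra is classical (Koltchinskii and Giné 2000; von Luxburg et al. 2008). For shrinking bandwidths, Burago et al. (2014) and García Trillos et al. (2020) compare discrete and continuous energies by transporting the distribution to the sample. Calder and García Trillos (2022), Cheng and Wu (2022), and García Trillos et al. (2025) obtain faster rates under additional smoothness. The last of these attains the minimax rate $n^{-2/(d+4)}$, up to logarithms, in an energy norm. It measures the consistency error in a dual energy norm, an idea related to (8) and (9).

Wahl (2024) applies relative perturbation bounds to Gaussian-kernel Laplacians. Armstrong and Venkatraman (2023) use homogenization to treat supercritical Poisson clouds of bounded average degree. The constants in these manifold and Euclidean results depend on the dimension. These works also treat the passage to a differential operator, whereas our subject is the sampling error.

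In growing dimension, Liu et al. (2023) and Fernandez and Zhu (2026) bound the adjacency spectrum of spherical graphs, and Hu (2026) determines their connectivity threshold. Decoupling followed by matrix concentration has been applied to kernel matrices by Kaushik et al. (2025) and by Fernandez and Zhu. Our proof of (10) follows that method.

Spielman and Srivastava (2011) showed that effective resistances govern multiplicative approximation when the *edges* of a finite graph are sampled independently. Theorem 2 is a counterpart for sampling *vertices*, where the edges are dependent and the two Laplacians act on different spaces. Our proof of Proposition 1 uses the trace identity behind the theorem of Foster (1949) on average resistance. The proof of Proposition 2 uses a mollifier, as do Burago et al., with a profile chosen so that the factors of $d$ cancel.

## 6 Conclusion

The vicinity resistance controls how many neighbors a graph Laplacian needs for relative spectral accuracy. It is bounded independently of the dimension on spheres and for locally Euclidean distributions. For such data, the order of degree that ensures connectivity already ensures accuracy of the whole low spectrum.

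**Limitations.** We remove the dimension from the degree. The sample size $n=k/p_0$ is still exponential in $d$ when the bandwidth is small. Theorem 2 assumes a similarity fixed in advance, so it does not directly cover nearest-neighbor graphs. We have not bounded $\rho$ for manifolds with boundary.

## A Missing Proofs

### A.1 Concentration Tools

Set $q=2\log(8n/\delta)\le5L$. For a random scalar, matrix, or operator $Y$, write $\|Y\|_{(q)}=(\mathbb E\|Y\|^q)^{1/q}$. By Markov's inequality, $\|Y\|\le e\|Y\|_{(q)}$ except with probability $e^{-q}\le\delta/16$. Taking a maximum of $2n$ variables increases a common bound on this norm by at most $(2n)^{1/q}\le e$.

Let $Z_1,\dots,Z_n$ be an independent copy of the sample. We use two published inequalities.

**Decoupling** (de la Peña and Giné 1999, Theorem 3.1.1). For bounded measurable matrix-valued functions $h_{ij}$,

$$\Big\|\sum_{i\ne j}h_{ij}(X_i,X_j)\Big\|_{(q)}\le C\Big\|\sum_{i\ne j}h_{ij}(X_i,Z_j)\Big\|_{(q)}. \tag{12}$$

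**Matrix Khintchine inequality** (the integrated Rademacher series bound of Tropp 2012). For fixed matrices $A_j$ with at most $n$ rows and columns, and independent uniform signs $\xi_j$,

$$\Big\|\sum_j\xi_jA_j\Big\|_{(q)}\le C\sqrt q\,\max\Big\{\Big\|\sum_jA_jA_j^\top\Big\|,\Big\|\sum_jA_j^\top A_j\Big\|\Big\}^{1/2}. \tag{13}$$

The next lemma is the argument of Rudelson (1999) in conditional form.

**Lemma 1.** *Let $Y_1,\dots,Y_n$ be uniformly bounded positive semidefinite random operators on a separable Hilbert space. Suppose that they are independent given a $\sigma$-field $\mathcal F$, and that their ranges together span at most $n$ dimensions. Put $M=\|\max_j\|Y_j\|\|_{(q)}$ and $S=\|\sum_j\mathbb E[Y_j\mid\mathcal F]\|_{(q)}$. Then*

$$\Big\|\sum_j(Y_j-\mathbb E[Y_j\mid\mathcal F])\Big\|_{(q)}\le C\big(\sqrt{qMS}+qM\big),\qquad\Big\|\sum_jY_j\Big\|_{(q)}\le C(S+qM).$$

*Proof.* Call the first left side $\Delta$. Symmetrize conditionally on $\mathcal F$. Given the $Y_j$, apply (13) on the span of their ranges. Since $\sum_jY_j^2\preceq\max_j\|Y_j\|\sum_jY_j$, Cauchy–Schwarz gives $\Delta\le C\sqrt{qM(S+\Delta)}$. Solving for $\Delta$ proves both claims. ∎

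Define the largest normalized degree between the two samples:

$$\zeta=\max_i\max\left\{\frac{\sum_jK(X_i,Z_j)}{np(X_i)},\ \frac{\sum_jK(X_j,Z_i)}{np(Z_i)}\right\}.$$

Given the point in its denominator, each ratio is a sum of independent terms in $[0,1/k]$ with total mean one. Lemma 1 therefore gives $\|\zeta\|_{(q)}\le C$ when $k\ge q$.

**Lemma 2.** *Let $G(x,z)$ be measurable positive semidefinite matrices of order at most $n$ such that*

$$\iint G\,d\mu\,d\mu=I,\qquad\|G(x,z)\|\le\frac{b\,K(x,z)}{\max\{p(x),p(z)\}}.$$

*If $k\ge q$ and $qb\le n$, then*

$$\Big\|\frac1N\sum_{i\ne j}G(X_i,Z_j)-I\Big\|_{(q)}\le C\sqrt{qb/n}.$$

*The same bound holds with $X_j$ in place of $Z_j$.*

*Proof.* The matrix $\bar G(x)=\int G(x,z)\,d\mu(z)$ has norm at most $b$ and mean $I$. By Lemma 1,

$$\Big\|\frac1n\sum_i\bar G(X_i)-I\Big\|_{(q)}\le C\sqrt{qb/n}.$$

Given the $X_i$, the matrices $Y_j=N^{-1}\sum_{i\ne j}G(X_i,Z_j)$ are independent. Their conditional means sum to $n^{-1}\sum_i\bar G(X_i)$, and $\|Y_j\|\le b\zeta/(n-1)$. Apply Lemma 1 with $S\le C$ and $M\le Cb/n$, and add the two errors. The last claim follows from (12) with $h_{ij}=(G-I)/N$. ∎

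### A.2 Proof of Theorem 4

The constant in $t$ is chosen after $\eta$. We may therefore assume $qB\le n$, which implies $k\ge q/\eta^2$ and $\dim H\le n$. Until $\eta$ is fixed at the end, constants $C$ do not depend on it. Write $p_i=p(X_i)$, and let $e_i$ be the standard basis of $\mathbb R^n$.

Let $\Psi(x)$ have coordinates $\varphi_l(x)$, for $|\nu_l|\ge\eta$. Let $D(x,z)$ have coordinates

$$\frac{\varphi_l(x)-\varphi_l(z)}{\sqrt{1-\nu_l}},\qquad|\nu_l|\ge\eta,\ \nu_l\ne1.$$

By (5), eigenfunctions with $\nu_l=1$ take equal values at adjacent points. So each $\varphi\in H$ has a vector $a$ with $|a|^2=\mathcal E(\varphi)$ and $\varphi(x)-\varphi(z)=a^\top D(x,z)$ on adjacent pairs. Also by (5),

$$p(x)|\Psi(x)|^2\le B,\qquad\max\{p(x),p(z)\}|D(x,z)|^2\le B\quad\text{for adjacent }x,z. \tag{14}$$

**Estimate (6).** Given $X_i$, apply Lemma 1 to the scalars $W_{ij}/((n-1)p_i)$, with $S=1$ and $M\le2/k$. After maximizing over $i$, the relative error has $(q)$-norm at most $C\sqrt{q/k}$.

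**Estimate (7).** Apply Lemma 1 to $p_i\Psi(X_i)\Psi(X_i)^\top/n$. The means sum to $I$ and $M\le B/n$. The error has $(q)$-norm at most $C\sqrt{qB/n}$.

**Estimate (8).** The matrix $G=\frac12KDD^\top$ has integral $I$, and

$$\mathcal E_n(\varphi)=a^\top\Big(\frac1N\sum_{i\ne j}G(X_i,X_j)\Big)a.$$

By (14), Lemma 2 applies with $b=B$ and gives the bound $C\sqrt{qB/n}$.

**Estimate (9).** Put $\tilde v_i=v_i\sqrt{p_i/n}$, so that $|\tilde v|^2=[v,v]$. We have

$$\mathcal E_n(\varphi,v)=\frac1N\sum_{i\ne j}v_iW_{ij}(\varphi(X_i)-\varphi(X_j)).$$

The difference in (9) therefore equals $\tilde v^\top Ta$, where

$$T=\frac{\sqrt n}N\sum_{i\ne j}\frac{e_i}{\sqrt{p_i}}\left(W_{ij}D(X_i,X_j)-\int K(X_i,z)D(X_i,z)\,d\mu(z)\right)^{\!\top}.$$

Write $K_{ij}=K(X_i,Z_j)$, $D_{ij}=D(X_i,Z_j)$, and $A_j=\sum_{i\ne j}p_i^{-1/2}K_{ij}e_iD_{ij}^\top$. By (12) and symmetrization given the $X_i$,

$$\|T\|_{(q)}\le\frac{C\sqrt n}N\Big\|\sum_j\xi_jA_j\Big\|_{(q)}.$$

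We bound the two matrices in (13). First,

$$\sum_jA_j^\top A_j=\sum_{i\ne j}\frac{K_{ij}^2}{p_i}D_{ij}D_{ij}^\top\preceq\frac2{p_0}\sum_{i\ne j}G(X_i,Z_j).$$

By Lemma 2, its $(q)$-norm is at most $CN/p_0\le Cn^2B$. Second, for a unit vector $y\in\mathbb R^n$, Cauchy–Schwarz and (14) give

$$\sum_j|A_j^\top y|^2\le\sum_j\Big(\sum_i\frac{y_i^2K_{ij}}{p_i}\Big)\Big(\sum_iK_{ij}|D_{ij}|^2\Big)\le(n\zeta)(n\zeta B).$$

Apply (13) given both samples, and then integrate. This yields $\|T\|_{(q)}\le C\sqrt{qB/n}$.

**Estimate (10).** Define the symmetric remainder kernel

$$r(x,y)=\sqrt{p(x)p(y)}\Big(\kappa(x,y)-\sum_{|\nu_l|\ge\eta}\nu_l\varphi_l(x)\varphi_l(y)\Big).$$

Its integral operator on $L^2(\mu)$ has norm at most $\eta$. The subtracted sum is the projection of $\kappa(x,\cdot)$ onto $H$. Hence (2) and (3) give

$$\int r(x,y)^2d\mu(y)\le\frac1{p_0},\qquad p(x)\sum_{|\nu_l|\ge\eta}|\nu_l|\varphi_l(x)^2\le\frac1{\eta p_0},\qquad|r(x,y)|\le\frac2{\eta p_0}. \tag{15}$$

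Let $R$ have entries $r(X_i,X_j)$ off the diagonal and zeros on it. For $w\in H^\perp$, put $\tilde w_i=w_i\sqrt{p_i/n}$. Then $\sum_i\tilde w_i\sqrt{p_i}\varphi_l(X_i)=0$ whenever $|\nu_l|\ge\eta$. Consequently,

$$\frac1N\sum_{i\ne j}W_{ij}w_iw_j=\frac1{n-1}\Big(\tilde w^\top R\tilde w-\sum_i\tilde w_i^2p_i\sum_{|\nu_l|\ge\eta}\nu_l\varphi_l(X_i)^2\Big)\le\Big(\frac{\|R\|}{n-1}+\eta\Big)[w,w]. \tag{16}$$

The last step uses (15) and $k\ge2/\eta^2$.

Let $R'$ be the full matrix with entries $r(X_i,Z_j)$, and let $c_j$ be its columns. Its diagonal has norm at most $2/(\eta p_0)\le n\eta$. So (12) gives $\|R\|_{(q)}\le C(\|R'\|_{(q)}+n\eta)$. We bound $R'$ by three applications of Lemma 1.

First, given $Z_j$, the quantity $|c_j|^2=\sum_ir(X_i,Z_j)^2$ is a sum of independent scalars. By (15),

$$\big\|\max_j|c_j|^2\big\|_{(q)}\le C\Big(\frac n{p_0}+\frac q{\eta^2p_0^2}\Big)\le\frac{Cn}{p_0}.$$

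Second, $\mathbb E[c_jc_j^\top\mid X_1,\dots,X_n]$ is the Gram matrix of the functions $r(X_i,\cdot)\in L^2(\mu)$. It has the same norm as $\sum_ir(X_i,\cdot)\otimes r(X_i,\cdot)$. These $n$ rank-one operators are independent, have norm at most $1/p_0$, and have means of norm at most $\eta^2$. The Gram matrix thus has $(q)$-norm at most $C(n\eta^2+q/p_0)\le Cn\eta^2$.

Third, the matrices $c_jc_j^\top$ are independent given the $X_i$. The last two bounds give

$$\|R'\|_{(q)}^2\le\Big\|\sum_jc_jc_j^\top\Big\|_{(q)}\le C\Big(n^2\eta^2+\frac{qn}{p_0}\Big)\le Cn^2\eta^2.$$

Except with probability $\delta/16$, the right side of (16) is therefore at most $C_1\eta[w,w]$, for an absolute $C_1\ge1$.

**Rest of the proof.** Fix $\eta=1/(8C_1)$. Now $\sqrt{qB/n}\le C\sqrt{\rho L/k}$, so Markov's inequality gives (6)–(9). The five exceptional events have total probability at most $\delta/2$. Outside them,

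$$\mathcal E_n(w)=\|w\|_n^2-\frac1N\sum_{i\ne j}W_{ij}w_iw_j\ge\Big(1-t-\frac18\Big)[w,w]\ge\frac34[w,w].\qquad∎$$

### A.3 Proof of Theorem 3

If $b_jL/n$ exceeds a small absolute constant, the claim follows from Theorem 2 with $\varepsilon=1/2$. Assume otherwise.

Note that $V_j\subset H$. Keep only the coordinates of $\Psi$ and $D$ that belong to $V_j$. Apply Lemma 2, with $b=b_j$, to $K(x,z)\Psi(x)\Psi(x)^\top$ and to $\frac12KDD^\top$. With probability at least $1-\delta$, the bounds (11) hold and, for all $v\in V_j$,

$$\big|\|v\|_n^2-\|v\|^2\big|\le s\|v\|^2,\qquad|\mathcal E_n(v)-\mathcal E(v)|\le s\,\mathcal E(v),$$

where $s=C\sqrt{b_jL/n}\le1/2$. Testing on the first $j$ population eigenfunctions gives $\hat\lambda_j\le\frac{1+s}{1-s}\lambda_j$.

For the lower bound, put $\lambda=(1-2s-144t^2)\lambda_j$. We may assume $\lambda>0$. Consider vectors $v+y$, where $v\in V_j$ is orthogonal to the first $j-1$ population eigenfunctions and $y$ is $M_*$-orthogonal to $V_j$. They form a subspace of codimension $j-1$. On it,

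$$\mathcal E(v)\ge\lambda_j\|v\|^2,\qquad\mathcal E_*(y)\ge2\lambda_jM_*(y),\qquad\mathcal E_*(v,y)=M_*(v,y)=0.$$

Let $Q=\mathcal E_n-\lambda\langle\cdot,\cdot\rangle_n$. The bounds on $V_j$ give $Q(v)\ge144t^2\mathcal E(v)$. From (11), its bilinear form, and $t\le1/18$,

$$Q(y)\ge\tfrac14\mathcal E_*(y),\qquad2|Q(v,y)|\le12t\sqrt{\mathcal E(v)\mathcal E_*(y)}.$$

Hence $Q(v+y)\ge0$, and the min–max principle gives $\hat\lambda_j\ge\lambda$. Since $t^2=C\rho L/k$, the error bound follows. The bound on $b_j$ is proved in Appendix A.4. ∎

### A.4 Proof of Proposition 1

Here $p(x)=p_0$ for all $x$. Every $Pg$ is continuous, and only constants have eigenvalue $1$. For a nonnegative weight function $\chi$, define

$$R_\chi(x,z)=\sum_{\nu_l\ne1}\chi(\nu_l)\frac{(\varphi_l(x)-\varphi_l(z))^2}{1-\nu_l},\qquad\Sigma_\chi=\sum_{\nu_l\ne1}\chi(\nu_l).$$

Each eigenspace is invariant under orthogonal transformations, so $R_\chi$ depends only on the distance between its arguments. Also, $\sqrt{R_\chi}$ satisfies the triangle inequality. Since $\mathcal E(\varphi_l)=1-\nu_l$,

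$$\iint KR_\chi\,d\mu\,d\mu=2\Sigma_\chi.$$

The distance between two uniform points has density proportional to $\sin^{d-1}$, which is nondecreasing on $[0,\pi/2]$. Pairs at distance in $[h/2,h]$ therefore have mass at least $p_0/2$. It follows that $R_\chi\le4\Sigma_\chi/p_0$ at some distance $s\in[h/2,h]$.

Let $x\ne z$ be adjacent. Their midpoint is within $h/2\le s$ of both. Since $d\ge2$, there is also a point at distance $\pi/2\ge s$ from both. The arc joining these two points is equidistant from $x$ and $z$, so it contains a point at distance exactly $s$ from both. The triangle inequality gives

$$R_\chi(x,z)\le16\Sigma_\chi/p_0.$$

Take $\chi(\nu)=\nu^2$. Expanding $g$ in eigenfunctions and applying Cauchy–Schwarz gives $(Pg(x)-Pg(z))^2\le R_\chi(x,z)\mathcal E(g)$. Since $\Sigma_\chi\le1/p_0$ by (3), we obtain $\rho\le16$.

For Theorem 3, take $\chi(\nu)=\mathbf 1\{1-\nu\le2\lambda_j\}$. This gives $p_0(\varphi(x)-\varphi(z))^2\le16\dim V_j\cdot\mathcal E(\varphi)$ on $V_j$. By invariance, $p_0\sum_{\varphi_l\in V_j}\varphi_l(x)^2=\dim V_j$ for every $x$. Hence $b_j\le16\dim V_j$. ∎

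### A.5 Proof of Proposition 2

We use the Poincaré inequality on a ball with its sharp order in the dimension (Bobkov 2003): for Lipschitz $f$,

$$\inf_{m\in\mathbb R}\int_{B_R}(f-m)^2\le\frac{CR^2}d\int_{B_R}|\nabla f|^2. \tag{17}$$

**Lemma 3.** *Let $0<R\le8r$, $v=\operatorname{vol}(B_r)$, and $f\in L^2(B_{R+r})$. Put $J(s)=v^{-1}\int_{B_r}(f(s+y)-f(s))^2dy$. Then*

$$\inf_m\int_{B_R}(f-m)^2\le C\int_{B_R}J.$$

*Proof.* By scaling, take $r=1$. Let $\psi$ be the probability density proportional to $\min\{1,(d+1)(1-|y|)_+\}$. This profile equals one on a ball of volume $(d/(d+1))^dv\ge v/e$, so its integral is at least $v/e$. Thus $\psi\le e/v$. For every unit vector $u$,

$$\int(\partial_u\psi)^2\le\frac{e^2(d+1)^2}{v^2}\int_{B_1}\frac{(u^\top y)^2}{|y|^2}\,dy=\frac{e^2(d+1)^2}{vd}\le\frac{4e^2d}v.$$

Let $\bar f=\psi*f$ on $B_R$. Jensen's inequality gives $(f-\bar f)^2\le eJ$. Since $\int\partial_u\psi=0$,

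$$\partial_u\bar f(s)=\int\partial_u\psi(y)\,(f(s-y)-f(s))\,dy.$$

By Cauchy–Schwarz, $(\partial_u\bar f)^2\le4e^2dJ$. Choosing $u$ along the gradient at each point gives $|\nabla\bar f|^2\le4e^2dJ$. Apply (17) to $\bar f$. The factors of $d$ cancel, and the triangle inequality finishes the proof. ∎

*Proof of Proposition 2.* Let $x,z$ be adjacent, and take the chart $F$ at $z$. Put $r=h/(1+1/d)\ge h/2$, $v=\operatorname{vol}(B_r)$, and $f=g\circ F$.

Chart points within distance $r$ have adjacent images, and $B_{4h+r}\subset B_{5h}$. Therefore $\mathcal E(g)\ge\frac12a^2v\int_{B_{4h}}J$. Lemma 3 with $R=4h$ provides $m$ such that

$$\int_{B_{4h}}(f-m)^2\le\frac{C\,\mathcal E(g)}{a^2v}.$$

Let $y\in\{x,z\}$. All neighbors of $y$ lie within $2h$ of $z$, and hence in $F(B_{4h})$. By Jensen's inequality,

$$(Pg(y)-m)^2\le\frac{\beta a}{p_0}\int_{B_{4h}}(f-m)^2\le\frac{C\beta\,\mathcal E(g)}{p_0\,av}.$$

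The preimages of these neighbors lie in a ball of radius $(1+1/d)^2r$, so $p(y)\le e^2\beta av$. Combining the bounds for $y=x$ and $y=z$ gives

$$p_0\max\{p(x),p(z)\}(Pg(x)-Pg(z))^2\le C\beta^2\mathcal E(g).\qquad∎$$

### A.6 Proof of Proposition 3

Let $a=\omega/n\le1/2$. Give the points of $\mathcal X=\{1,2,3\}$ the masses $\frac{1-a}2,a,\frac{1-a}2$. Set $K(1,3)=K(3,1)=0$ and $K=1$ otherwise. Then $k\ge n/2$ and

$$\mathcal E(g)=\frac{a(1-a)}2\big((g_1-g_2)^2+(g_3-g_2)^2\big).$$

Since $|Pg(x)-Pg(z)|\le\max g-\min g$, we have $\rho\le8/a$. Thus $k/\rho\ge\omega/16$. The function $(1,0,-1)$ has eigenvalue $2a/(1+a)$ under $I-P$. The trace shows that the other nonzero eigenvalue is at least one. Hence $\lambda_2=2a/(1+a)$.

Let $n_1,n_2,n_3$ be the sample counts. Then $n_2$ converges in distribution to $\mathrm{Poisson}(\omega)$, while $n_1/n$ and $n_3/n$ tend to $1/2$ in probability. If $n_2=0$, the graph is disconnected and $\hat\lambda_2=0$.

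Suppose $n_2>0$. Vectors that sum to zero within each group contribute only eigenvalues above one. For $i\in\{1,3\}$, put $s_i=n_2/(n_i+n_2-1)$ and $t_i=n_i/(n-1)$. On vectors constant within each group, the Laplacian acts as

$$\begin{pmatrix}s_1&-s_1&0\\-t_1&t_1+t_3&-t_3\\0&-s_3&s_3\end{pmatrix}.$$

Its two nonzero eigenvalues have sum $1+o_P(1)$ and product $s_1s_3+s_1t_3+s_3t_1=(2+o_P(1))n_2/n$. Therefore $\hat\lambda_2/\lambda_2=(1+o_P(1))n_2/\omega$, which proves the claim. ∎
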